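# Pure Exploration to Second Order: Lower Bounds and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence pure exploration in structured bandits with Gaussian, Bernoulli or Poisson arms, for questions with one or several correct answers. At error level $\delta$, the optimal cost is known to be $T^\star(\mu)\log(1/\delta)$ to first order. The known general upper and lower bounds differ by at least the order of $\sqrt{\log(1/\delta)}$. We close this gap. Under a non-degeneracy assumption, and for almost every instance $\mu$, the next term is $V(\mu)\log\log(1/\delta)$, where $V(\mu)$ is the value of a semi-infinite linear program. We prove a lower bound and construct a single algorithm that attains it.

The program has two families of constraints. The first is a dimension penalty, as in universal coding. The second expresses the cost of learning which arms are worth sampling, and has the form of a Graves–Lai regret constraint with horizon $\log(1/\delta)$. We evaluate the program for good arm identification and for threshold tests, with and without Lipschitz structure.

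## 1. Introduction

Chernoff (1959) showed how to select experiments sequentially so as to decide between hypotheses with an asymptotically minimal number of observations. Garivier and Kaufmann (2016) carried out this program for best arm identification. With $L=\log(1/\delta)$, the optimal expected sample size at error level $\delta$ is $(T^\star(\mu)+o(1))L$, where $T^\star(\mu)$ is the value of an allocation problem. The theory now covers general questions and structures (Degenne et al., 2019; Kaufmann and Koolen, 2021; Wang et al., 2021), including questions with several correct answers (Degenne and Koolen, 2019).

The size of the remainder has stayed open. When the correct answer is unique, the standard lower bound is $T^\star L-O(1)$. With several correct answers it is $T^\star L-o(L)$. On the other side, the algorithms of Degenne et al. (2019) are guaranteed to exceed $T^\star L$ by at most $\sqrt L$, up to logarithmic factors. The bound of Poiani et al. (2025) for Track-and-Stop has a remainder of about $L^{3/4}$. Much finer results exist in two classical settings: a single stream of observations, where Pollak (1978) found a correction $\frac12\log L$ to $L$, and finitely many simple hypotheses (Lalley and Lorden, 1986).

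The general problem has two difficulties that these settings lack. First, stopping rules are calibrated with deviation inequalities for sums of empirical KL divergences (Magureanu et al., 2014; Kaufmann and Koolen, 2021). The resulting thresholds exceed $L$ by a multiple of $\log L$ that grows with the number of arms involved, and it is unclear how much of this is necessary. Second, the optimal allocation is often sparse (Kaufmann et al., 2018). The learner must then sample some arms only to find out that it can ignore them. Track-and-Stop does so by forcing about $\sqrt L$ draws of every arm. In this paper we determine the exact joint price of the two difficulties.

**Our contributions.**

(a) We prove that the cost of any uniformly good algorithm is at least $T^\star L+(V-o(1))\log L$, outside a set of instances of vanishing measure (Theorem 1). The proof combines the volume argument of Rissanen (1984) with the change of measure of Graves and Lai (1997).

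(b) We construct an algorithm that attains this bound at almost every instance (Theorem 3). In expectation, it draws the arms outside the optimal support only $O(\log L)$ times.

(c) We establish a concentration inequality whose polynomial factor depends on a local dimension of the problem, in place of the number of arms (Theorem 2).

(d) We compute $V$ in three examples. In two of them, the constraints of a known regret lower bound reappear unchanged. In the third, $V/T^\star$ is linear in the number of arms.

## 2. Models

There are $K$ arms, all from one known family: Gaussian with unit variance, Bernoulli, or Poisson. Let $I$ be the open interval of means of the family, and $d(x,y)$ the KL divergence between its members with means $x$ and $y$. For $n\in\mathbb R^K$, put
$$D_n(\mu,\lambda)=\sum_k n_k\,d(\mu_k,\lambda_k).$$
The norm $|\cdot|$ is the supremum norm, a *box* is a closed ball for this norm, and $\mu_S=(\mu_k)_{k\in S}$.

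The unknown mean vector $\mu$ lies in a known open semi-algebraic set $\Theta$, whose closure is a compact subset of $I^K$. There are finitely many answers. Let $\Lambda_i$ be the closure of the set of instances in $\Theta$ for which answer $i$ is wrong. We assume that:

- each $\Lambda_i$ is a non-empty finite union of compact convex semi-algebraic sets;
- no instance in $\Theta$ belongs to every $\Lambda_i$.

This includes best arm, top-$m$, thresholding and good arm identification, with or without Lipschitz, unimodal or ellipsoidal constraints on the means.

An algorithm receives $\delta$, draws arms adaptively (possibly at random), stops at a time $\tau$, and returns an answer. We write $N_k(t)$ and $\hat\mu_k(t)$ for the number of draws and the empirical mean of arm $k$ after $t$ rounds. The algorithm is *$\delta$-correct* if, for all $\mu\in\Theta$, it stops almost surely and errs with probability at most $\delta$. A draw of arm $k$ costs $w_k>0$. Sample complexity is the case $w=(1,\dots,1)$.

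The first-order cost of certifying answer $i$ is
$$T_i(\mu)=\min\{w\cdot n:\ n\ge0,\ D_n(\mu,\lambda)\ge1\ \ \forall\lambda\in\Lambda_i\},\tag{1}$$
with $T_i(\mu)=\infty$ if $\mu\in\Lambda_i$. Since $1/T_i(\mu)=\max_{n\ge0,\,w\cdot n=1}\min_{\lambda\in\Lambda_i}D_n(\mu,\lambda)$, each $1/T_i$ is continuous. So $T^\star=\min_iT_i$ is finite, positive and continuous on $\Theta$. We measure an algorithm by its *excess cost*
$$R_\delta(\mu)=\mathbb E_\mu[w\cdot N(\tau)]-T^\star(\mu)L,\qquad L=\log(1/\delta).$$

An instance $\mu$ is *non-degenerate* if the following three conditions hold.

1. Exactly one answer $i$ attains $T^\star(\mu)$.
2. For this answer, (1) has a unique solution $n^\star(\mu)$. We call $S=\{k:n_k^\star>0\}$ the *support* of $\mu$.
3. For some $\eta_0>0$, every $n$ feasible in (1) satisfies $w\cdot n\ge T^\star(\mu)+\eta_0\sum_{k\notin S}n_k$.

**Assumption 1.** Lebesgue-almost every $\mu\in\Theta$ is non-degenerate.

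**Proposition 1.** *If every instance has a single correct answer, then Assumption 1 holds for almost every cost vector $w$.*

Assumption 1 is in force in the rest of the paper. In Section 6 we verify it with unit costs for each example. Proofs of the general results are in the appendices.

## 3. Second-Order Lower Bound

Let $\mu$ be non-degenerate, with answer $i$ and support $S$. Write $\Lambda_i=\bigcup_jP_j$ with $P_j$ compact and convex. The function $D_{n^\star}(\mu,\lambda)$ depends on $\lambda$ only through $\lambda_S$. For our three families it is strongly convex in $\lambda_S$ on compact sets. All its minimizers over $P_j$ therefore have the same $S$-coordinates, which we denote by $\xi^j$.

Let $J$ be the set of indices $j$ for which the minimum equals $1$. The most confusing alternatives are the points of the sets
$$F_j=\{\lambda\in P_j:\lambda_S=\xi^j\},\qquad j\in J.$$

We call $\mu$ *regular* if, on a neighbourhood of $\mu$:

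- all instances are non-degenerate, with the same $i$, $S$ and $J$;
- the maps $n^\star$ and $\xi^j$ are $C^2$, and the Jacobian of each $\xi^j$ has constant rank.

Two non-degenerate instances that have the same support and agree on it have the same answer and allocation, because the optimal pair of each is feasible for the other. Near a regular instance, $n^\star$ and $\xi^j$ are thus functions of $\mu_S$ alone. Define
$$r_j=|S|-\operatorname{rank}\nabla\xi^j .$$
This is the local dimension of the set of vectors $\mu_S$ that share the same $\xi^j$.

By the constant rank theorem, there are local bi-Lipschitz coordinates $\mu_S=\varphi_j(y,u)$ such that
$$y\in\mathbb R^{|S|-r_j},\qquad u\in\mathbb R^{r_j},\qquad \xi^j(\varphi_j(y,u))=\chi_j(y),\tag{2}$$
with $\chi_j$ bi-Lipschitz. A box is *admissible* if it lies inside a neighbourhood as above on which (2) holds for all $j$. All small enough boxes centred at a regular instance are admissible.

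Finally, let
$$B(\mu)=\{\mu'\in\Theta:\ \mu'_S=\mu_S,\ T^\star(\mu')<T^\star(\mu)\}.$$
Sampling $S$ cannot distinguish these instances from $\mu$, yet they admit a cheaper certificate. For regular $\mu$, let $V(\mu)$ be the infimum of $w\cdot v$ over all $v\in\mathbb R^K$ such that $v_k\ge0$ for $k\notin S$ and
$$D_v(\mu,\lambda)\ge r_j/2\qquad\forall j\in J,\ \forall\lambda\in F_j,\tag{3}$$
$$D_v(\mu,\mu')\ge1\qquad\forall\mu'\in B(\mu).\tag{4}$$

**Lemma 1.** *There is an open set $\Theta_0$ of regular instances, of full measure in $\Theta$, on which $V$ is finite and continuous. Moreover,*
$$V(\mu)\ge\tfrac12T^\star(\mu)\min_{j\in J}r_j\ge\tfrac12T^\star(\mu).$$

By analogy with Lai and Robbins (1985), we call an algorithm *uniformly good* if it is $\delta$-correct for all $\delta$ and, for almost every $\mu$, $\max(R_\delta(\mu),0)=o(L^\alpha)$ for all $\alpha>0$. Theorem 3 shows that such algorithms exist.

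**Theorem 1.** *For any uniformly good algorithm and any $\epsilon>0$,*
$$\lim_{\delta\to0}\ \mathrm{Leb}\{\mu\in\Theta_0:\ R_\delta(\mu)\le(V(\mu)-\epsilon)\log L\}=0.$$
*Also, $\limsup_{\delta\to0}R_\delta(\mu)/\log L\ge V(\mu)$ for almost every $\mu$. For algorithms that are only $\delta$-correct, both statements hold with (4) removed from the definition of $V$.*

A solution $v$ of the program says that arm $k$ should be drawn about $n_k^\star L+v_k\log L$ times. Constraint (3) arises because an $r_j$-dimensional family of instances has to share the error budget $\delta$ of one alternative, and this family contains about $L^{r_j/2}$ distinguishable points.

Constraint (4) arises because committing to $S$ under some $\mu'\in B(\mu)$ wastes a cost of order $L$. This may happen only with probability about $1/L$. The two constraints are coupled, since draws made to satisfy (4) may also count towards (3).

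## 4. Algorithm

Our algorithm, Test-and-Track, has two parameters: a non-empty compact set $\mathcal K\subset\Theta_0$ on which it is to be efficient, and a precision $\epsilon>0$. It is correct on all of $\Theta$, and Theorem 3 removes both parameters.

### 4.1 Plans

Let $\mu^\circ\in\mathcal K$ have answer $i$ and support $S$. A *plan* centred at $\mu^\circ$ consists of a radius $\rho>0$ and a vector $v$ with $v_k\ge0$ for $k\notin S$. The box $U$ of centre $\mu^\circ$ and radius $4\rho$ must be admissible, and for some $\beta,\Gamma>0$ the following must hold.

- **(P1)** $D_v(\mu,\lambda)\ge r_j/2+\beta-\Gamma|\lambda_S-\xi^j(\mu_S)|^2$ for all $\mu\in U$, $j\in J$ and $\lambda\in P_j$.
- **(P2)** If $\mu'\in\mathcal K$ has a support different from $S$ and $|\mu'_S-\mu^\circ_S|\le3\rho$, then $\sum_{k\notin S}v_kd(z_k,\mu'_k)\ge1$ for all $z\in U$.
- **(P3)** $w\cdot v\le V(\mu)+\epsilon$ for all $\mu\in U$.

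**Lemma 2.** *Every point of $\mathcal K$ is the centre of a plan.*

For a plan, set $a=\frac12\min n_k^\star$ and $b=2\max n_k^\star$, the extrema being over $U$ and $k\in S$. The *target counts* are
$$m_k(x)=L\,n^\star_k(x)+v_k\log L,\qquad k\in S,\ x\in U_S.$$

Fix finitely many plans $p$, with centres $\mu^p$, such that the boxes of centre $\mu^p$ and radius $\rho_p$ cover $\mathcal K$. To *select a plan* means to pick a $p$ minimizing $|\hat\mu-\mu^p|/\rho_p$.

### 4.2 The Test-and-Track Algorithm

Below, $i,S,U,v,a,m$ refer to the most recently selected plan. To draw an arm "up to $n$" means to draw it until its count is at least $n$.

> **Algorithm 1: Test-and-Track$(\mathcal K,\epsilon)$**
>
> 1. *Guess.* Draw every arm up to $\sqrt{\log L}$ and select a plan $p$.
> 2. *Test.* Draw each $k\in S$ up to $\log^2L$, and each $k\notin S$ up to $v_k\log L$. If $|\hat\mu-\mu^p|>2\rho_p$, draw every arm up to $\log^2L$ and select a new plan.
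> 3. *Track.* Draw each $k\in S$ up to $aL$. Then repeat:
>    - if $\hat\mu\notin U$, go to step 4;
>    - else, if $N_k\ge m_k(\hat\mu_S)$ for all $k\in S$, stop and return $i$;
>    - else, draw an arm $k\in S$ that maximizes $m_k(\hat\mu_S)-N_k$.
> 4. *Fall back.* Discard the data and draw all arms in rounds. After round $n$, return any $i'$ for which $n\min_{\lambda\in\Lambda_{i'}}\sum_kd(\hat\mu_k,\lambda_k)>K\log(8Kn^2/\delta)$, if there is one.

Steps 1 and 2 follow the warm-up, test and recovery scheme that Lattimore and Szepesvári (2017) used for regret minimization. Step 3 is a variant of the direct tracking rule of Garivier and Kaufmann (2016). It tracks final counts instead of proportions, and has no forced exploration outside $S$.

## 5. Cost Analysis

### 5.1 Concentration Inequality

Correctness rests on the following inequality. It is proved by the method of mixtures (Robbins, 1970; Kaufmann and Koolen, 2021). The mixing measure used against $\lambda$ is concentrated near the instances for which $\lambda$ is most confusing.

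**Theorem 2.** *Fix a plan. Let $\mathcal E$ be the event that, at some time $t$, we have $\hat\mu(t)\in U$ and*
$$m_k(\hat\mu_S(t))\le N_k(t)\le bL\quad(k\in S),\qquad \max(1,v_k\log L)\le N_k(t)\le2\log^2L\quad(k\notin S).$$
*There is a constant $C$ such that, for all small $\delta$, all sampling rules and all $\lambda\in\Lambda_i$,*
$$\mathbb P_\lambda(\mathcal E)\le C\,\delta\,L^{-\beta}(\log L)^K .$$

### 5.2 Analysis of Test-and-Track

**Theorem 3.** *(i) For all small $\delta$, Test-and-Track$(\mathcal K,\epsilon)$ is $\delta$-correct on $\Theta$. There is a constant $C$ such that, for all small $\delta$ and all $\mu\in\mathcal K$,*
$$R_\delta(\mu)\le(V(\mu)+\epsilon)\log L+C\sqrt{\log L}.$$
*(ii) There is a uniformly good algorithm such that $\limsup_{\delta\to0}R_\delta(\mu)/\log L\le V(\mu)$ for every $\mu\in\Theta_0$.*

By Theorems 1 and 3, the algorithm in (ii) has expected cost
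$$T^\star(\mu)\log\frac1\delta+(V(\mu)+o(1))\log\log\frac1\delta,$$
where $o(1)$ tends to zero in measure. No uniformly good algorithm has a smaller second-order coefficient on a set of positive measure.

## 6. Examples

Costs are equal to one in this section. The means lie in an open interval with compact closure in $I$, and $\gamma$ is a threshold inside this interval. We exclude from $\Theta$ the instances with a coordinate equal to $\gamma$.

### 6.1 Good Arm Identification

The learner must return an arm with mean above $\gamma$, or report that there is none (see Kano et al., 2019). If there is none, then $n^\star_k=1/d(\mu_k,\gamma)$ for all $k$. If arm 1 is the unique best arm and $\mu_1>\gamma$, the cheapest answer is arm 1, with $S=\{1\}$ and $T^\star=1/d(\mu_1,\gamma)$. Both cases are non-degenerate.

In the second case $\xi=\gamma$ is constant, so $r=1$ and (3) reads $v_1d(\mu_1,\gamma)\ge1/2$. The set $B(\mu)$ consists of the instances with $\mu'_1=\mu_1<\max_k\mu'_k$. So (4) reads $v_kd(\mu_k,\mu_1)\ge1$ for $k\ge2$, and
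$$V(\mu)=\frac1{2d(\mu_1,\gamma)}+\sum_{k\ge2}\frac1{d(\mu_k,\mu_1)}.$$
Each other arm receives its Lai–Robbins number of draws for the horizon $L$.

### 6.2 A Threshold Test in Lipschitz Bandits

Suppose that $|\mu_k-\mu_l|<|s_k-s_l|$ for all $k\neq l$, where $s_1,\dots,s_K$ are known distinct points. The question is whether $\max_k\mu_k>\gamma$.

Let arm 1 be the unique best arm, with $\mu_1>\gamma$, and put $d_k=d(\mu_k,\gamma)\mathbf 1\{\mu_k>\gamma\}$. The alternative $(\min(\mu_k,\gamma))_k$ minimizes $D_n(\mu,\cdot)$ for every $n\ge0$. So (1) has the single constraint $\sum_kn_kd_k\ge1$. The instance is non-degenerate, with $S=\{1\}$ and $r=1$, and (3) reads $\sum_kv_kd_k\ge1/2$.

As in the proof of Theorem 1 of Magureanu et al. (2014), constraint (4) only needs to be checked at the points
$$\lambda^k_l=\max(\mu_l,\ \mu_1-|s_k-s_l|),\qquad k\ge2.$$
Indeed, $\lambda^k$ is in the closure of $B(\mu)$, and $\mu'_k>\mu_1$ implies $d(\mu_l,\mu'_l)\ge d(\mu_l,\lambda_l^k)$ for all $l$. Eliminating $v_1$ gives
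$$V(\mu)=\frac1{2d_1}+\min\Big\{\sum_{l\ge2}v_l\Big(1-\frac{d_l}{d_1}\Big):\ v\ge0,\ \ \sum_{l\ge2}v_l\,d(\mu_l,\lambda^k_l)\ge1\ \ \forall k\ge2\Big\}.$$
The second term is the program in their regret lower bound, with the gaps replaced by $1-d_l/d_1$.

We must also check Assumption 1 when $\max_k\mu_k<\gamma$. Then (1) is a linear program with constraints $\sum_ln_lA_{lk}\ge1$, where $A_{lk}=d(\mu_l,\max(\mu_l,\gamma-|s_k-s_l|))$. Off finitely many hyperplanes, $A_{lk}$ is a smooth function of $\mu_l$, with negative derivative wherever it is positive.

For sets of arms $H,H'$, the all-ones vector is therefore a regular value of
$$(\mu,y)\mapsto\Big(\sum_{k\in H'}A_{lk}y_k\Big)_{l\in H},\qquad y>0.$$
By parametric transversality, for almost every $\mu$ it is a regular value of this map as a function of $y$ alone. Take $H'$ and $H$ to be the support and the set of tight constraints of a dual solution. Then $(A_{lk})_{H\times H'}$ has rank $|H|$, so complementary slackness determines $n^\star$. A unique solution of a linear program is a sharp minimum, which gives condition 3.

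### 6.3 A Large Dimension Penalty

Let $K\ge3$, and ask whether at least two means exceed $\gamma$. Fix the signs of the differences $\mu_k-\gamma$. In the variables $u_k=n_kd(\mu_k,\gamma)$, program (1) has a fixed feasible polyhedron and costs $q_k=1/d(\mu_k,\gamma)$. The map $\mu\mapsto q$ is a local diffeomorphism, and the solution is unique for almost every $q$. So Assumption 1 holds.

Suppose that all means exceed $\gamma$ and that $q_j<\sum_kq_k/(K-1)$ for all $j$, as happens when the means are close together. The constraints are $\sum_{k\ne j}u_k\ge1$. The dual solution $y_j=\sum_kq_k/(K-1)-q_j$ is positive, so all constraints are tight and $u_k=1/(K-1)$.

The support is full, so $B(\mu)$ is empty. The point $\xi^j$ has coordinate $j$ equal to $\mu_j$ and all others equal to $\gamma$, so $r_j=K-1$. The vector $v=(K-1)n^\star/2$ is feasible, and Lemma 1 gives
$$V(\mu)=\frac{K-1}2\,T^\star(\mu).$$
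An excess cost of order $KT^\star\log\log(1/\delta)$ is thus unavoidable here, for any $\delta$-correct algorithm.

## 7. Conclusion

We have identified the second-order term of fixed-confidence pure exploration for non-degenerate problems whose alternatives are finite unions of convex sets. It is the value of a linear program that couples a coding penalty with a regret minimization problem.

The results are asymptotic, and the algorithm is built by compactness arguments, so we make no claim about its practical performance. We have not treated degenerate instances, or parameter sets with empty interior such as linear models with fewer parameters than arms.

## Appendix A. Proofs of Proposition 1 and Lemmas 1 and 2

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. They may depend on the problem and on the box or plans under consideration, but not on $\delta$ or on the instance within the box or within $\mathcal K$. We always take $L$ large enough.

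Call a set or map *definable* if it is given by a first-order formula involving real polynomials and the exponential function. Definable sets form an o-minimal structure (Wilkie, 1996). We use two consequences of cell decomposition (van den Dries, 1998):

- A definable set with empty interior has a null closure.
- A definable map on an open set is $C^2$ outside a closed definable null set. In particular, if it takes finitely many values, it is locally constant outside such a set.

*Proof of Proposition 1.* This is a genericity argument in the spirit of Bolte et al. (2011). Fix $\mu$. Only its correct answer $i$ has $T_i(\mu)<\infty$, which gives condition 1.

Let $f(w)$ be the value of (1). This function is concave and definable. Every solution of (1) is a supergradient of $f$. So where $f$ is differentiable, the solution is unique and equals $\nabla f(w)$.

Near almost every $w$, the function $f$ is $C^1$ and the support $S$ of $\nabla f$ is constant. There $f$ does not depend on $w_k$ for $k\notin S$. Hence $f(w-\eta_0\mathbf 1_{S^c})=f(w)$ for small $\eta_0$, which is condition 3. Fubini's theorem concludes the proof. $\square$

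*Proof of Lemma 1.* The degenerate instances form a definable null set. Off its closure, $i,S,J,n^\star,\xi^j$ and the ranks are definable. The regular instances therefore form an open definable set of full measure.

Let $\mu$ be regular. Near $\mu$, $T^\star$ depends only on the $S$-coordinates, so $B(\mu)$ is bounded away from $\mu$. So is $\Lambda_i$. A large multiple of $(1,\dots,1)$ then satisfies (3) and (4), and $V(\mu)<\infty$.

For $j\in J$, the point $\xi^j$ differs from the unconstrained minimizer $\mu_S$. It therefore lies on the boundary of the projection of $P_j$ on $\mathbb R^S$. This boundary has empty interior, so $\xi^j$ is not a submersion, and $r_j\ge1$.

Let $v$ be feasible, let $t<\min_Jr_j/2$, and put $z=v-tn^\star$. Then $D_z(\mu,\cdot)>0$ on the compact set
$$\bigcup_{j\in J}F_j=\{\lambda\in\Lambda_i:D_{n^\star}(\mu,\lambda)=1\},$$
hence on an open neighbourhood of it. On the rest of $\Lambda_i$, we have $D_{n^\star}\ge1+c$. Thus $n^\star+sz$ is feasible in (1) for small $s>0$. It follows that $w\cdot z\ge0$, that is, $w\cdot v\ge tT^\star$.

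Finally, $V$ is finite and definable, so it is continuous on an open set of full measure. $\square$

*Proof of Lemma 2.* The right-hand sides of (3) and (4) are at least $1/2$. Multiply a near-optimal solution at $\mu^\circ$ by a number slightly above one. This gives a vector $v$ with $w\cdot v\le V(\mu^\circ)+\epsilon/2$ that satisfies both constraints with a margin $2\beta>0$. We show that (P1)–(P3) hold for all small $\rho$. Property (P3) follows from the continuity of $V$.

Since $P_j$ is compact, there is $s_0>0$ such that $D_v(\mu,\lambda)\ge r_j/2+\beta$ whenever $\mu$ is near $\mu^\circ$, $\lambda\in P_j$ and $|\lambda_S-\xi^j(\mu_S)|\le s_0$. As $D_v$ is bounded, (P1) holds with $\Gamma$ large.

The support is locally constant on $\Theta_0$. So the set $\mathcal K'$ of points of $\mathcal K$ with support different from $S$ is compact. Suppose $\mu'\in\mathcal K'$ and $\mu'_S=\mu^\circ_S$. The pair $(i,n^\star(\mu^\circ))$ is feasible for $\mu'$. It is not optimal, since the unique optimal allocation of $\mu'$ has another support. Thus $\mu'\in B(\mu^\circ)$ and
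$$\sum_{k\notin S}v_kd(\mu_k^\circ,\mu'_k)\ge1+2\beta.$$
Property (P2) follows by continuity and the compactness of $\mathcal K'$. $\square$

## Appendix B. Proof of Theorem 1

We first prove the theorem assuming Lemma 3, and then prove the lemma.

Countably many admissible boxes cover $\Theta_0$. Fix one of them, $Q$, with answer $i$ and support $S$, and let $a=\frac12\min_{\mu\in Q,\,k\in S}n_k^\star(\mu)$. For $\mu\in Q$ and $0<\varepsilon\le a$, define
$$G^\varepsilon_\mu=\big\{\text{the answer is }i,\ \ |N(\tau)/L-n^\star(\mu)|\le\varepsilon,\ \ |\hat\mu_S(\tau)-\mu_S|\le h\big\},\qquad h=\frac{\log L}{\sqrt L}.$$
Events denoted by $E$ are determined by the run and contained in $\{\tau<\infty\}$. We write $n(E)=\mathbb E_\mu[N(\tau)\mathbf 1_E]$.

**Lemma 3.** *Consider a $\delta$-correct algorithm and $\mu\in Q$ with $R_\delta(\mu)\le L$. Let $X=1+\max(R_\delta(\mu),0)$. For every $\lambda\in\overline\Theta$ and every event $E$ with $p=\mathbb P_\mu(E)>0$,*
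$$D_{n(E)}(\mu,\lambda)\ge p\log\frac p{\mathbb P_\lambda(E)}-C\sqrt{L\min(p,1-p)}.\tag{5}$$
*Moreover, with constants that may depend on $\varepsilon$,*
$$\mathbb P_\mu(G_\mu^\varepsilon)\ge1-CX/L,\qquad w\cdot n(G_\mu^\varepsilon)\le T^\star(\mu)L\,\mathbb P_\mu(G_\mu^\varepsilon)+R_\delta(\mu)+C\sqrt X.\tag{6}$$

*Proof of Theorem 1.* Take any sequence of error levels with $L_m\ge2^m$. We show that, along it, $\liminf R_\delta(\mu)/\log L\ge V(\mu)$ for almost every $\mu\in Q$. This gives the second claim. It gives the first by dominated convergence, since every sequence $\delta\to0$ has such a subsequence. Write $G_\mu=G_\mu^a$.

**Step 1: discarding two null sets.** Fix $j\in J$ and $z\in\mathbb Q^K$. Let $\psi(\xi)$ be the Euclidean projection of $z$ on $\{\lambda\in P_j:\lambda_S=\xi\}$. This map is semi-algebraic, hence measurable. Put $\lambda^z(\mu)=\psi(\xi^j(\mu_S))$. As $z$ varies, these points are dense in $F_j$.

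In the coordinates (2), $\lambda^z(\mu)$ depends only on $y$. Given $y$ and $\hat\mu_S(\tau)$, the set of $u$ with $|\varphi_j(y,u)-\hat\mu_S(\tau)|\le h$ has volume at most $Ch^{r_j}$. Integrating first in $u$,
$$\int_Q\mathbb P_{\lambda^z(\mu)}(G_\mu)\,d\mu\le Ch^{r_j}\sup_{\lambda\in\Lambda_i}\mathbb P_\lambda(\text{the answer is }i)\le Ch^{r_j}\delta.$$
The error bound extends to the closed set $\Lambda_i$ because $\lambda\mapsto\mathbb P_\lambda(E)$ is lower semicontinuous, by Fatou's lemma applied to likelihood ratios.

Markov's inequality and the Borel–Cantelli lemma now show that, for almost every $\mu\in Q$ and all $j\in J$ and $z\in\mathbb Q^K$,
$$\mathbb P_{\lambda^z(\mu)}(G_\mu)\le\delta\,L^{-r_j/2+o(1)}\quad\text{along the sequence.}\tag{7}$$

Call $\mu'$ *good* if it is regular and $\max(R_\delta(\mu'),0)=o(L^\alpha)$ for all $\alpha>0$. The set $B(\mu)$ is open in $\{\mu':\mu'_S=\mu_S\}$, and it is empty if $S$ contains all arms. By Fubini's theorem, good points are dense in $B(\mu)$ for almost every $\mu$. Fix a $\mu$ that has this property and satisfies (7).

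**Step 2: a candidate solution.** Suppose that $R_\delta(\mu)\le V'\log L$ along a subsequence, for some real $V'$. We must show that $V'\ge V(\mu)$. Let $\bar N=\mathbb E_\mu[N(\tau)\mid G_\mu]$. By (6), $\mathbb P_\mu(G_\mu)=1-O(\log L/L)$ and
$$w\cdot\bar N\le T^\star L+(V'+o(1))\log L.\tag{8}$$
By (5), uniformly in $\lambda$,
$$D_{\bar N}(\mu,\lambda)\ge\log\frac1{\mathbb P_\lambda(G_\mu)}-O(\sqrt{\log L}).\tag{9}$$

In particular, $\bar N/(L-O(\sqrt{\log L}))$ is feasible in (1). Condition 3 and (8) then give $\bar N_k=O(\log L)$ for $k\notin S$. Put $v=(\bar N-Ln^\star)/\log L$. Along a further subsequence, $v_k$ converges to some $v_k^\infty\ge0$ for each $k\notin S$.

**Step 3: constraint (3).** On $F_j$ we have $D_{n^\star}(\mu,\cdot)=1$. So (7) and (9) give
$$\liminf\sum_{k\in S}v_kd(\mu_k,\xi_k^j)+\sum_{k\notin S}v_k^\infty d(\mu_k,\lambda_k)\ge r_j/2$$
for every $\lambda=\lambda^z(\mu)$. By density, this holds for all $\lambda\in F_j$.

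**Step 4: constraint (4).** Let $\mu'\in B(\mu)$ be good. Its support contains an arm $l\notin S$. Otherwise its optimal pair would be feasible for $\mu$, contradicting $T^\star(\mu')<T^\star(\mu)$.

For small $\varepsilon$, the events $G_\mu^\varepsilon$ and $G_{\mu'}^\varepsilon$ impose incompatible conditions on $N_l(\tau)$. Applying (6) in an admissible box around $\mu'$ gives $\mathbb P_{\mu'}(G_\mu^\varepsilon)\le L^{-1+o(1)}$.

Also, $\mathbb P_\mu(G_\mu^\varepsilon)=1-O(\log L/L)$ and $n(G_\mu^\varepsilon)\le\bar N$ coordinatewise. So (5) yields $D_{\bar N}(\mu,\mu')\ge(1-o(1))\log L$. Since $\mu'_S=\mu_S$, this means
$$\sum_{k\notin S}v_k^\infty d(\mu_k,\mu'_k)\ge1.$$
By density, the inequality holds on all of $B(\mu)$. Uniform goodness is needed only for this step.

**Step 5: conclusion.** Fix $t>0$. Far enough along the subsequence, the vector $(v_S+tn_S^\star,\ v^\infty)$ satisfies (3) and (4). By (8), its cost is at most $V'+tT^\star+o(1)$. Hence $V(\mu)\le V'$. $\square$

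*Proof of Lemma 3.* Let $\theta(\cdot)$ be the natural parameter of the family, and $M_k=N_k(\tau)(\hat\mu_k(\tau)-\mu_k)$. The log-likelihood ratio of $\mu$ against $\lambda$ at time $\tau$ is
$$Z=D_{N(\tau)}(\mu,\lambda)+\sum_k(\theta(\mu_k)-\theta(\lambda_k))M_k.$$
Since $\mathbb E_\mu\tau\le CL$, Wald's identities give $\mathbb E_\mu M_k=0$ and $\mathbb E_\mu M_k^2\le CL$. Applying Cauchy–Schwarz on $E$ or on its complement,
$$|\mathbb E_\mu[M_k\mathbf 1_E]|\le C\sqrt{L\min(p,1-p)}.$$
By Jensen's inequality, $\mathbb P_\lambda(E)=\mathbb E_\mu[e^{-Z}\mathbf 1_E]\ge p\exp(-\mathbb E_\mu[Z\mid E])$. This proves (5).

If the answer is $i'$ on $E$ and $\lambda\in\Lambda_{i'}$, then $p\log(p/\mathbb P_\lambda(E))\ge pL-1$. By the definition of $T_{i'}$,
$$w\cdot n(E)\ge t\big(pL-1-C\sqrt{L\min(p,1-p)}\big)\qquad\text{for all finite }t\in[0,T_{i'}(\mu)].\tag{10}$$

We claim that there are $c_0>0$ and a finite set $H\subset\Lambda_i$ such that, for all $\mu\in Q$:

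- $T_{i'}(\mu)\ge T^\star(\mu)+c_0$ for all $i'\ne i$;
- if $n\ge0$, $w\cdot n\le T^\star(\mu)+c_0$ and $|n-n^\star(\mu)|\ge\varepsilon$, then $D_n(\mu,\lambda)\le1-c_0$ for some $\lambda\in H$.

The first point follows from continuity. For the second, consider the compact set of pairs $(\mu,n)$ with $n\ge0$, $w\cdot n\le T^\star(\mu)$ and $|n-n^\star(\mu)|\ge\varepsilon$. By the uniqueness of $n^\star$, the open sets $\{D_n(\mu,\lambda)<1\}$, $\lambda\in\Lambda_i$, cover it. A finite subcover gives $H$, and compactness gives $c_0$.

Let $E_0=\{\text{the answer is }i,\ w\cdot N(\tau)\le(T^\star+c_0)L\}$ and $q=1-\mathbb P_\mu(E_0)$. Apply (10) to $E_0$ with $t=T^\star$, and to each event $\{\text{the answer is }i'\}$, $i'\neq i$, with $t=T^\star+c_0$. On the remaining event, the cost exceeds $(T^\star+c_0)L$. Summing,
$$R_\delta(\mu)\ge c_0qL-C-C\sqrt{qL},$$
so $qL\le CX$.

For $\lambda\in H$, let $q'$ be the probability that the answer is $i$ and $D_{N(\tau)}(\mu,\lambda)\le(1-c_0)L$. By (5),
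$$(1-c_0)q'L\ge q'L-1-C\sqrt{q'L},$$
so $q'L\le C$.

The first two conditions in $G_\mu^\varepsilon$ therefore hold with probability at least $1-CX/L$. They imply $N_k(\tau)\ge aL$ for $k\in S$. By Chernoff's bound, the probability that they hold while the third fails is at most $2K\sum_{n\ge aL}e^{-cnh^2}\le1/L$. This is the first part of (6).

For the second part, split the complement of $G_\mu^\varepsilon$ according to the answer, and apply (10) with $t=T^\star$ to each piece. The expected cost on the complement is at least $T^\star L(1-\mathbb P_\mu(G_\mu^\varepsilon))-C\sqrt X$. Subtracting this from the total expected cost $T^\star L+R_\delta(\mu)$ completes the proof. $\square$

## Appendix C. Proof of Theorem 2

Fix $j$ with $\lambda\in P_j$, and put $s(g)=|\lambda_S-\xi^j(g_S)|$ for $g\in U$. By strong convexity,
$$D_{n^\star(g)}(g,\lambda)\ge1+c\,\mathbf 1\{j\notin J\}+c\,s(g)^2.$$

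Let $t$ be a time at which the conditions defining $\mathcal E$ hold, and write $\hat\mu=\hat\mu(t)$. Then $N(t)\ge Ln^\star(\hat\mu)+v\log L$ coordinatewise. Use (P1) if $j\in J$, and the boundedness of $D_v$ otherwise. In both cases, for some $c_1>0$ and all large $L$,
$$D_{N(t)}(\hat\mu,\lambda)\ge L+(r_j/2+\beta)\log L+2c_1L\,s(\hat\mu)^2.\tag{11}$$

Let $Z_t(g)$ be the log-likelihood ratio of $g$ against $\lambda$ after $t$ rounds, and define
$$\Phi_t=\int_U\exp\big(Z_t(g)-c_1L\,s(g)^2\big)\,dg.$$
This is a non-negative martingale under $\mathbb P_\lambda$, whatever the sampling rule.

To bound $\Phi_0$, use the coordinates (2). Let $y_0$ minimize $|\lambda_S-\chi_j(y)|$ over the values of $y$ that occur in $U$. Then
$$c|y-y_0|\le|\chi_j(y)-\chi_j(y_0)|\le2|\lambda_S-\chi_j(y)|.$$
A Gaussian integral in $y$ gives $\Phi_0\le CL^{-(|S|-r_j)/2}$.

To bound $\Phi_t$ from below, restrict the integral to the points $g\in U$ such that $|g_k-\hat\mu_k|\le L^{-1/2}$ for $k\in S$ and $|g_k-\hat\mu_k|\le1/\log L$ for $k\notin S$. This set has volume at least $L^{-|S|/2}(\log L)^{-K}$. On it, the upper bounds on the counts give $D_{N(t)}(\hat\mu,g)\le C$. Also $s(g)^2\le2s(\hat\mu)^2+C/L$.

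Since $Z_t(g)=D_{N(t)}(\hat\mu,\lambda)-D_{N(t)}(\hat\mu,g)$, inequality (11) yields
$$\Phi_t\ge c\,\delta^{-1}L^{\beta}(\log L)^{-K}L^{-(|S|-r_j)/2}.$$
The result follows from Ville's inequality, $\mathbb P_\lambda(\sup_t\Phi_t\ge x)\le\Phi_0/x$. $\square$

## Appendix D. Proof of Theorem 3

### D.1 Correctness

Step 3 draws an arm only when its count is below $aL$ or below its target. Counts in $S$ thus stay below $bL$, and step 3 ends at a time $\sigma\le CL$.

If step 3 returns an answer, the event $\mathcal E$ of the current plan has occurred. There are finitely many plans, so by Theorem 2 step 3 errs with probability $o(\delta)$, uniformly on $\Theta$.

Step 4 can err only if $n\,d(\hat\mu_k,\mu_k)>\log(8Kn^2/\delta)$ for some $k$ and $n$. By Chernoff's bound, this has probability at most $\sum_n\delta/(4n^2)<\delta/2$. Each $\mu\in\Theta$ is at positive distance from some $\Lambda_{i'}$, so step 4 ends almost surely. This distance is bounded below on $\mathcal K$. By Chernoff's bound again, the expected cost of step 4 is at most $CL$ on $\mathcal K$.

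### D.2 Selection of the Plan

Fix $\mu\in\mathcal K$. We say that step 2 *succeeds* if its final plan $p$ satisfies three conditions:

- its support $S$ is the support of $\mu$;
- $|\mu_S-\mu_S^p|\le3\rho_p$;
- $\hat\mu\in U$ at the end of the step.

View the samples of each arm as an infinite i.i.d. sequence drawn in advance. Let $\mathcal A(\ell,e)$ be the event that, for all $k$ and all $n\ge\ell$, the mean of the first $n$ samples of arm $k$ is within $e$ of $\mu_k$. For $e\le1$, Chernoff's bound gives
$$\mathbb P_\mu(\mathcal A(\ell,e)^c)\le Ce^{-2}\exp(-c\ell e^2).$$
Let $e_0=\min(1,\min_p\rho_p/4)$, and set
$$\mathcal A_1=\mathcal A(\sqrt{\log L},e_0),\qquad\mathcal A_2=\mathcal A(\log^2L,e_0),\qquad\mathcal A_3=\mathcal A(L\min_pa_p,\ L^{-1/4}).$$
The last two events fail with probability $O(1/L)$.

If a plan $p$ is selected while $|\hat\mu-\mu|\le e_0$, the covering property gives
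$$|\hat\mu-\mu^p|\le\tfrac54\rho_p,\qquad|\mu-\mu^p|\le\tfrac32\rho_p.$$
So on $\mathcal A_1$ the first plan has $\mu\in U$ and passes the test. On $\mathcal A_2$, step 2 succeeds whenever a second plan is selected.

Now suppose that $\mathcal A_2$ holds and that the first plan $p$ passes the test. Then $\hat\mu\in U$ and $|\mu_S-\mu^p_S|\le3\rho_p$. So step 2 can fail only if the support of $\mu$ differs from $S$, and in that case (P2) applies with $\mu'=\mu$.

For a given such plan, the test uses a deterministic number of samples of each arm $k\notin S$, at least $v_k\log L$. By independence and Chernoff's bound, the probability that all the corresponding empirical means fall in $U$ is at most
$$\exp\Big(-\log L\ \min_{z\in U}\sum_{k\notin S}v_kd(z_k,\mu_k)\Big)\le\frac1L.$$
Summing over the plans, the event $G=\mathcal A_3\cap\{\text{step 2 succeeds}\}$ satisfies
$$\mathbb P_\mu(G^c)\le C/L.\tag{12}$$
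On $G$, the estimate stays in $U$ during the loop of step 3, so step 4 is never reached.

### D.3 Overshoot of the Targets

On $G$, let $\Omega=\sum_{k\in S}\big(N_k(\sigma)-m_k(\hat\mu_S(\sigma))\big)$. Every term of this sum is non-negative.

**Lemma 4.** *There is $\kappa>0$ such that $\mathbb E_\mu[e^{\kappa\Omega}\mathbf 1_G]\le C$.*

*Proof.* Let $t_0$ be the time at which the loop begins. Condition on a history up to $t_0$ in which step 2 succeeded and $|\hat\mu_S(t_0)-\mu_S|\le L^{-1/4}$. Let $\nu$ be the first time $t\ge t_0$ at which the loop ends or $|\hat\mu_S(t)-\mu_S|>L^{-1/4}$. This stopping time is bounded, and it equals $\sigma$ on $G$.

Extend $n^\star$ from $U_S$ to a compactly supported $C^2$ map on $\mathbb R^S$. The first and second derivatives of $m_k$ are then bounded by $CL$. Define the deficits
$$Y_k(t)=m_k(\hat\mu_S(t))-N_k(t),\qquad Y(t)=\sum_{k\in S}Y_k(t).$$

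Suppose that $t<\nu$, that arm $l$ is drawn next, and that the observation is $\mu_l+\zeta$. Then $\hat\mu_l$ moves by $(\zeta+\mu_l-\hat\mu_l)/(N_l+1)$, where $N_l\ge aL$. Write $\mathbb E_t$ for the expectation given the past. Taylor's formula gives
$$Y_k(t+1)-Y_k(t)=-\mathbf 1\{k=l\}+\omega_k,\qquad|\omega_k|\le C(1+|\zeta|),\qquad|\mathbb E_t\omega_k|\le CL^{-1/4}.\tag{13}$$
Every exponential moment of $|\zeta|$ is bounded uniformly on $\mathcal K$.

At time $t_0$, all deficits lie in $[aL/2,bL]$. Choose a constant $\alpha\in(0,1/(2K)]$ so small that this forces $Y_k(t_0)\ge\alpha Y(t_0)$ for all $k$. For a small constant $\eta>0$, set $\kappa=\eta\alpha$ and
$$W_k(t)=\exp\big(\eta(\alpha Y(t)-Y_k(t))\big),\qquad\text{so that }W_k(t_0)\le1.$$

If $l\ne k$, then (13) gives, for $\eta$ small and $L$ large,
$$\mathbb E_tW_k(t+1)\le W_k(t)\exp(-\eta\alpha+C\eta L^{-1/4}+C\eta^2)\le W_k(t).$$
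If $l=k$, then $Y_k(t)$ is the largest deficit and is positive. Hence $Y_k\ge\max(0,2\alpha Y)$, and $\alpha Y-Y_k\le-\alpha|Y|$. In this case $\mathbb E_tW_k(t+1)\le Ce^{-\kappa|Y(t)|}$. Combining the two cases,
$$\mathbb EW_k(\nu)\le1+C\,\mathbb E\sum_{t_0\le t<\nu}e^{-\kappa|Y(t)|}.\tag{14}$$

To bound the sum, let $f(y)=1/(1+e^{-\kappa y})$. Then $f'(y)\ge\frac\kappa4e^{-\kappa|y|}$ and $|f''(y+s)|\le\kappa e^{\kappa|s|}f'(y)$. With $\Delta=Y(t+1)-Y(t)$, (13) gives, for $\eta$ small and $L$ large,
$$\mathbb E_tf(Y(t+1))-f(Y(t))\le f'(Y(t))\,\mathbb E_t\Big[\Delta+\frac\kappa2\Delta^2e^{\kappa|\Delta|}\Big]\le-\frac12f'(Y(t)).$$
As $0\le f\le1$, the expected sum in (14) is at most $8/\kappa$. Thus $\mathbb EW_k(\nu)\le C$.

On $G$ we have $Y(\nu)=-\Omega$, so the smallest deficit is at most $-2\alpha\Omega$. Therefore $e^{\kappa\Omega}\le\sum_kW_k(\nu)$, which proves the lemma. $\square$

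### D.4 Proof of (i)

By (12) and Section D.1, the event $G^c$ contributes $O(1)$ to the expected cost.

Let $S$ be the support of $\mu$, and let $M_k=N_k(\sigma)(\hat\mu_k(\sigma)-\mu_k)$ for $k\in S$. Since $\sigma\le CL$, we have $\mathbb E_\mu M_k=0$ and $\mathbb E_\mu|M|^2\le CL$. With (12) and Cauchy–Schwarz, this gives $|\mathbb E_\mu[M_k\mathbf 1_G]|\le C$.

On $G$, the plan has support $S$, and $\mu_S$ is interior to $U_S$. Recall that non-degenerate instances with the same support and the same means on it have the same allocation. So the function $w\cdot n^\star(\cdot)$ of the plan coincides with $T^\star$ near $\mu$. In particular, its gradient at $\mu_S$ does not depend on the plan.

Taylor's formula and $N_k(\sigma)\ge aL$ give, on $G$,
$$\sum_{k\in S}w_kN_k(\sigma)\le T^\star(\mu)L+\sum_{k\in S}\partial_kT^\star(\mu)\frac{LM_k}{N_k(\sigma)}+\frac{C|M|^2}L+C\Omega+\sum_{k\in S}w_kv_k\log L.$$
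On $G$ we also have $|N_k(\sigma)-Ln_k^\star(\mu)|\le\Omega+C|M|+C\log L$. Hence
$$\Big|\frac{LM_k}{N_k(\sigma)}-\frac{M_k}{n_k^\star(\mu)}\Big|\le\frac{C|M|(\Omega+|M|+\log L)}L.$$
By Lemma 4 and Cauchy–Schwarz, the right-hand side has bounded expectation on $G$. It follows that
$$R_\delta(\mu)\le C+\mathbb E_\mu\Big[\mathbf 1_G\Big(\sum_{k\in S}w_kv_k\log L+\sum_{k\notin S}w_kN_k(\sigma)\Big)\Big].$$

On $\mathcal A_1$, the first plan is kept and $\mu\in U$. By (P3), the quantity in parentheses is then at most $(V(\mu)+\epsilon)\log L+C\sqrt{\log L}$. On $G\setminus\mathcal A_1$ it is at most $C\log^2L$, and this event has probability at most $C\exp(-c\sqrt{\log L})$. This proves (i).

### D.5 Proof of (ii)

Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be non-empty compact sets with union $\Theta_0$. By (i), there is a decreasing sequence $\delta_m\to0$ with the following property. For all $\delta\le\delta_m$, Test-and-Track$(\mathcal K_m,1/m)$ is $\delta$-correct and satisfies $R_\delta\le(V+2/m)\log L$ on $\mathcal K_m$.

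Run this algorithm when $\delta\in(\delta_{m+1},\delta_m]$, and run step 4 alone when $\delta>\delta_1$. Every $\mu\in\Theta_0$ belongs to $\mathcal K_m$ for all large $m$, which gives the stated bound. Since $\Theta_0$ has full measure, the algorithm is uniformly good. $\square$
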